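# A Short Regret Proof for Bandit-Based Charging in Mobile Wireless-Powered IoT Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile charger serving a wireless-powered IoT system has to learn the channel while it charges. Fu et al. proposed the bandit algorithm UMCB for this task, and their main theorem bounds its regret by $O(\ln T)$. This paper gives a short, self-contained proof. One telescoping sum analyzes the greedy oracle, battery overflow included. One use of the Cauchy–Schwarz inequality then bounds the regret by a multiple of its own square root. For $N$ sensors, battery capacity $Q$ and slot length $t_u$, our bound implies the published inequality, with its constants, whenever $N\le (Q/t_u)^2$. For larger $N$ it supplies a necessary correction: we give instances on which the published inequality is false and ours is tight up to an absolute constant.

## I. Introduction

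Radio-frequency power transfer lets a mobile charger keep a field of sensors alive. In every time slot the charger picks a location and a beamforming code word. It can only learn the power delivered by each choice by measuring it, so charging is a combinatorial bandit problem. Fu et al. [1] solve it with UMCB, which passes upper confidence bounds to a greedy oracle called GUA. In the notation recalled below, their main result [1, Theorem 3] reads

$$
\mathbb E[R_1(T)]\le \frac{\pi^2}{3}NK\Delta_{\max}+2NB|\Gamma|+\sum_{l\in L}\frac{48B^2NN_s\ln T}{\Delta_{\min}}. \tag{1}
$$

Several analyses lead to bounds of this shape. Kveton et al. [2] split each round into an infinite cascade of cases. Wang and Chen [3] replaced the cascade by *reverse amortization*, the simplest earlier argument that we know. The later simplification for triggered arms in [4] reduces to it, and [1] follows it. This route needs **1)** a sampling threshold for each arm; **2)** a piecewise charging function; and **3)** a step that moves the errors of well-sampled arms onto the other arms. For UMCB it also needs **4)** a separate oracle theorem, which [1] derives from a submodularity lemma, the $(1-1/e)$ greedy theorem, and a two-case comparison with unlimited batteries.

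Our proof needs none of these steps. It has three issues to settle.

1. **[Battery overflow]** A full battery wastes energy. We follow the *larger* of the greedy and the optimal battery levels, which treats overflow, optimism and approximation in one inequality.
2. **[Repeated policies]** A round may use one location $N_s$ times before its estimate is updated. We set aside at most $N_s$ rounds per location. After these, its counter can at most double within a round.
3. **[Logarithmic growth]** The confidence widths add up to the square root of the number of slots counted. We count only the rounds with positive regret, so that the regret itself bounds this number.

The underlying ideas have precedents. The first step is a direct version of the $1/2$-approximation argument of Fisher, Nemhauser and Wolsey [5]. Applying a square-root bound to the suboptimal rounds alone appears in Jaksch, Ortner and Auer [6]. The gap-weighted form is the *self-bounding* technique, used for regularized-leader algorithms in [7], [8]. Repeated plays are studied for other algorithms in [9], and our confidence event is the standard one of [1], [3]. Our contributions are as follows.

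- We prove the logarithmic regret bound of UMCB from Hoeffding's inequality and elementary estimates (Theorem 1). The oracle guarantee is proved along the way.
- The bound has one gap per location and no term $2NB|\Gamma|$. It allows every approximation factor up to $1/2$, and it drops the two alternative conditions of [1, Theorem 2].
- Put $\lambda=Nt_u^2/Q^2$. Our coefficient of $\ln T$ is $\lambda$ times the one in (1), so (1) follows whenever $\lambda\le1$. **Without a restriction on $\lambda$, inequality (1) is false**, and the factor $\lambda$ is necessary up to an absolute constant (Theorem 2).

## II. Preliminaries, Models and Problem Formulation

This section lists the two standard facts that we use and then recalls the model of [1].

### A. Preliminaries

**[Hoeffding's inequality]:** The average of $s$ i.i.d. variables in $[0,1]$ differs from their mean by more than $\rho$ with probability at most $2e^{-2s\rho^2}$ [10].

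**[Concave increments]:** If $V$ is concave and non-decreasing and $h\ge0$, then $V(y+h)-V(y)$ is non-negative and non-increasing in $y$.

### B. System Model

**[Charger]:** A round consists of $N_s$ slots of length $t_u$. A *policy* $a\in\Gamma=L\times\mathcal M$ is a location together with a code word. A *schedule* $S=(a_1,\dots,a_{N_s})$ assigns a policy to each slot, with repetition allowed. We write $K=|\Gamma|N_s$.

**[Sensors]:** There are $N$ sensors, each with battery capacity $Q$. Under policy $a$, sensor $i$ harvests mean power $p_i(a)\in[0,1]$. The *context* $X$ of a round determines the levels

$$Q\ge C_i^0\ge C_i^1\ge\dots\ge C_i^{N_s}\ge0$$

through which sensor $i$ would pass if it were never charged. The oracle theorem of [1] concerns the special case $C_i^n=x_i(1-nt_u/(\zeta T_c))$, where $x_i$ is the initial energy, $\zeta\ge1$ and $T_c\ge N_st_u$.

**[Battery]:** Energy in excess of the capacity is wasted, as in the proof of [1, Theorem 2]. Let $y_i^n$ be the energy that sensor $i$ would hold at the end of the round if charging stopped after slot $n$. This is its level after slot $n$ minus the consumption $C_i^n-C_i^{N_s}$ still to come. With $Q_i^n=Q-C_i^n+C_i^{N_s}$, we therefore have

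$$
y_i^0=C_i^{N_s},\qquad y_i^n=\min\{Q_i^n,\ y_i^{n-1}+t_u\,p_i(a_n)\}. \tag{2}
$$

The caps $Q_i^n$ are non-decreasing in $n$ and $y_i^0\le Q_i^0$. Hence $0\le y_i^{n-1}\le Q_i^n\le Q$.

### C. Problem Formulation

**Definition 1. [Utility]** The function $U:[0,Q]\to[0,\infty)$ is non-decreasing and concave, and $|U(q)-U(q')|\le B|q-q'|/Q$.

Concavity is the decreasing-derivative requirement of [1, Definition 2]. The utility maximization charging (UMC) problem asks for a schedule that maximizes the reward

$$
r_S(p)=\sum_{i=1}^N\big[U(y_i^{N_s})-U(y_i^0)\big]\ \ge 0 .
$$

As in the proof of [1, Theorem 3], the reward is evaluated at the vector $p$ of mean powers. The same formulas define $r_S(\hat p)$ for any vector $\hat p$ with entries in $[0,\infty]$.

## III. Analysis of the Bandit-Based Scheme

We first bound the loss in a single round, then describe the bandit setting, and finally sum over the rounds.

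### A. Analysis of the Oracle

> **Algorithm GUA** [1]. Given a context and a power vector $\hat p$, run (2) with $\hat p$ in place of $p$. For $n=1,\dots,N_s$, choose $a_n\in\Gamma$ to maximize $\sum_iU(y_i^n)$, breaking ties arbitrarily.

**When its input overestimates the powers, GUA earns half of the optimum, up to the estimation error of the policies that it selects.**

**Lemma 1.** *Let $\hat p\ge p$ entrywise, and let $S=(a_n)$ be the output of GUA on $\hat p$. For every schedule $S^*=(b_n)$,*

$$
\tfrac12\,r_{S^*}(p)\ \le\ r_S(\hat p)\ \le\ r_S(p)+\frac{Bt_u}{Q}\sum_{n=1}^{N_s}\sum_{i=1}^N\big(\hat p_i(a_n)-p_i(a_n)\big).
$$

*Proof.* The map $y\mapsto\min\{Q_i^n,y\}$ is 1-Lipschitz. Replacing $p$ by $\hat p$ in (2) therefore changes $y_i^{N_s}$ by at most $t_u\sum_n(\hat p_i(a_n)-p_i(a_n))$. This gives the second inequality.

For the first, let $\hat y_i^n$ and $y_i^{*n}$ be the levels (2) for $(S,\hat p)$ and for $(S^*,p)$, and put $z_i^n=\max\{\hat y_i^n,y_i^{*n}\}$. For $0\le y\le Q_i^n$, consider the gain

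$$
g_i^n(y,a)=U\big(\min\{Q_i^n,\ y+t_u\hat p_i(a)\}\big)-U(y).
$$

It is an increment of the concave non-decreasing function $U(\min\{Q_i^n,\cdot\})$, so it is non-negative and non-increasing in $y$.

Take $a=a_n$ if $z_i^n=\hat y_i^n$, and $a=b_n$ otherwise. By (2) and $p\le\hat p$, we have $U(z_i^n)-U(z_i^{n-1})\le g_i^n(z_i^{n-1},a)$. Since $z_i^{n-1}\ge\hat y_i^{n-1}$, in both cases

$$
U(z_i^n)-U(z_i^{n-1})\le g_i^n(\hat y_i^{n-1},a_n)+g_i^n(\hat y_i^{n-1},b_n).
$$

Sum over $i$. By the greedy choice of $a_n$, the right side is then at most $2\sum_i[U(\hat y_i^n)-U(\hat y_i^{n-1})]$. Summing over $n$ gives

$$
r_{S^*}(p)\le\sum_i\big[U(z_i^{N_s})-U(z_i^0)\big]\le 2\,r_S(\hat p).\qquad\blacksquare
$$

### B. The Bandit Setting

**[Feedback]:** As in the proof of [1, Theorem 3], a slot at location $l$ reveals the channel there, and so counts as an observation of every code word at $l$. Formally, each location has an i.i.d. sequence of arrays in $[0,1]^{N\times|\mathcal M|}$ with means $p_i(l,\mathbf w)$. The $s$-th slot spent at $l$ reveals the $s$-th array. The entries of one array may be dependent, and the contexts $X_t$ may depend on the past.

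> **Algorithm UMCB** [1]. In round $t$, let $T_{l,t}$ be the number of slots spent at $l$ in earlier rounds, and let $\bar p$ be the vector of empirical means. For each policy $a$ at location $l$, set
> $$\hat p_i(a)=\bar p_i(a)+\rho_{l,t},\qquad \rho_{l,t}=\sqrt{\frac{3\ln t}{2T_{l,t}}},$$
> with $\hat p_i(a)=\infty$ if $T_{l,t}=0$. Play the schedule $S_t$ that GUA returns on $(X_t,\hat p)$.

**[Regret]:** Fix $\alpha\in(0,\frac12]$. The value used in [1] is $\frac12-\frac1{2e}$. In a given context, the *gap* of $S$ is $\alpha\max_{S^*}r_{S^*}(p)-r_S(p)$. Let $\Delta_t$ be the gap of $S_t$ in context $X_t$. The regret is $R_1(T)=\sum_{t\le T}\Delta_t$.

**[Extreme gaps]:** Over all possible contexts and schedules, $\Delta_{\max}$ and $\Delta_{\min}$ are the supremum and the infimum of the positive gaps. Restricting the infimum to schedules that visit $l$ defines $\Delta^l_{\min}\ge\Delta_{\min}$. An empty supremum is $0$ and an empty infimum is $\infty$. This is the convention of [3], which the proof in [1] uses; we read the $\min(0,\cdot)$ in the statement there as a misprint.

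### C. Regret of UMCB

**Theorem 1.** *Let $\beta=NBt_u/Q$ and suppose that $\Delta_{\min}>0$. For every $T\ge1$, UMCB satisfies*

$$
\mathbb E[R_1(T)]\le\frac{\pi^2}{3}NK\Delta_{\max}+\sum_{l\in L}\frac{48\,\beta^2N_s\ln T}{\Delta^l_{\min}}. \tag{3}
$$

*Since $\beta^2=\lambda B^2N$, inequality (1) holds whenever $\lambda\le1$.*

*Proof.* Call round $t$ *exceptional* if

- (a) $|\bar p_i(a)-p_i(a)|>\rho_{l,t}$ for some sensor $i$ and some policy $a$ at a previously visited location $l$, or
- (b) $S_t$ visits a location $l$ with $T_{l,t}<N_s$.

Event (a) is impossible for $t=1$. For $t\ge2$, apply Hoeffding's inequality to each sensor, each policy and each sample size $s\le N_st$. This gives $\Pr[\text{(a)}]\le N|\Gamma|\cdot N_st\cdot2t^{-3}=2NKt^{-2}$. Event (b) occurs at most $N_s$ times per location, hence at most $K\le 2NK$ times in total. The expected number of exceptional rounds is thus at most

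$$2NK\Big(1+\sum_{t\ge2}t^{-2}\Big)=\frac{\pi^2}{3}NK.$$

These rounds account for the first term of (3).

Now fix a run of the algorithm. Let $A$ be the set of non-exceptional rounds $t\le T$ with $\Delta_t>0$. It remains to bound $G=\sum_{t\in A}\Delta_t$. Let $v_l$ be the number of slots spent at $l$ during the rounds of $A$. In the sums below, $l$ ranges over the locations with $v_l>0$. Counting each $\Delta_t$ once for each of its $N_s$ slots shows that

$$
\sum_l v_l\,\Delta^l_{\min}\le N_sG. \tag{4}
$$

Suppose that the $s$-th of the $v_l$ slots at $l$ lies in round $t$. Since (b) does not occur, $s\le T_{l,t}+N_s\le2T_{l,t}$. Since (a) does not occur, $\hat p\ge p$ in that round, and the policy $a$ of that slot satisfies

$$\hat p_i(a)-p_i(a)\le2\rho_{l,t}\le\sqrt{12\ln T/s}\quad\text{for all } i.$$

Sum Lemma 1 over $t\in A$. Using $\alpha\le\frac12$ and $\sum_{s\le v}s^{-1/2}\le2\sqrt v$, we obtain

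$$
G\le\beta\sum_l\sum_{s=1}^{v_l}\sqrt{\frac{12\ln T}{s}}\le\beta\sqrt{48\ln T}\,\sum_l\sqrt{v_l}. \tag{5}
$$

Square (5), then apply the Cauchy–Schwarz inequality and (4):

$$
G^2\le48\beta^2\ln T\,\Big(\sum_l v_l\Delta^l_{\min}\Big)\Big(\sum_l\frac1{\Delta^l_{\min}}\Big)\le G\sum_l\frac{48\beta^2N_s\ln T}{\Delta^l_{\min}} .
$$

Hence $G$ is at most the second term of (3). $\blacksquare$

### D. Discussion on the Assumptions

**[Vanishing gaps]:** If $\Delta_{\min}=0$, then (1) says nothing. Inequality (5) still holds, and $\sum_lv_l\le N_sT$. It therefore gives

$$\mathbb E[R_1(T)]\le\frac{\pi^2}{3}NK\Delta_{\max}+\beta\sqrt{48|L|N_sT\ln T}.$$

**[No shared feedback]:** If a slot reveals only the code word that was used, regard each policy as a location of its own. Theorem 1 then holds with $\Gamma$ in place of $L$.

## IV. Evaluation of the Bound

This section shows that the factor $\lambda$ separating (3) from (1) cannot be removed. It is not needed for Theorem 1.

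### A. Instance Settings

Take $\alpha=\frac12-\frac1{2e}$ and $N_s=t_u=T_c=1$. Fix any $N\ge1$ and $Q\ge2$, so that $\lambda=N/Q^2$. Let $U(q)=q/Q$ and $B=1$. In every round let $x_i=Q/2$ and $\zeta=2$, which meets the hypotheses of [1, Theorem 2].

There are 13 locations and one code word. The horizon $T$ is a multiple of 4, and the channel is deterministic. Location 1 delivers power $\delta=\sqrt{\ln T/T}$ to every sensor, and the other locations deliver nothing.

### B. Evaluation Results

**Theorem 2.** *On these instances, for all sufficiently large $T$, the regret of UMCB exceeds $\lambda/30000$ times the right side of (1). In particular, (1) fails when $\lambda\ge30000$.*

*Proof.* At a given location, all sensors have the same index $\hat p$. GUA selects a location that maximizes $\min\{\hat p,3Q/4\}$, and $3Q/4>1$.

Suppose that location 1 is selected in a round $t\le T$ with $T_{1,t}=T/4$. Then $t>T/4$ and $\rho_{1,t}=\sqrt{6\ln t/T}$, so $\delta<\rho_{1,t}<\frac12$ for large $T$. The index of location 1 is thus $\delta+\rho_{1,t}<2\rho_{1,t}<1$. One of the other 12 locations has been visited at most $T/16$ times, so its index is at least $2\rho_{1,t}$. This contradicts the greedy choice.

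Location 1 is therefore used at most $T/4$ times. Its reward is $N\delta/Q$ and all other rewards are $0$, so

$$
R_1(T)\ge\Big(\alpha-\frac14\Big)\frac NQ\sqrt{T\ln T}.
$$

Here $\Delta_{\min}=\Delta_{\max}=\alpha N\delta/Q$. As $T\to\infty$, the right side of (1) equals

$$
\frac{624\,Q}{\alpha}\sqrt{T\ln T}+O(1).
$$

The claim follows because $\alpha(\alpha-\frac14)>0.0208=624/30000$. $\blacksquare$

The right side of (3) is at most $\lambda$ times that of (1), plus $O(1)$. Theorem 1 is therefore tight on these instances up to an absolute constant, for every $N$ and every $Q\ge2$.

The discrepancy arises in the amortization step of [1]. That step subtracts the gap threshold $M_{S_t}$ once for each sensor, although its hypothesis $\Delta_{S_t}\ge M_{S_t}$ justifies only one subtraction in total.

## V. Conclusion

We proved the logarithmic regret bound of UMCB for stationary channels by one telescoping sum within a round and one self-bounding inequality across rounds. The result contains the inequality of [1] when $N\le(Q/t_u)^2$. For larger $N$ it multiplies the logarithmic term by $Nt_u^2/Q^2$, and a factor of this order is unavoidable. The sliding-window variant of UMCB is not treated here.

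## References

[1] C. Fu, Z. Zhou, X. Qiu, S. Sun, W. Wu, and S. Han, "Bandit-based charging with beamforming for mobile wireless-powered IoT systems," arXiv:2508.11971, 2025.

[2] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *Proc. AISTATS*, 2015.

[3] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," in *Proc. NIPS*, 2017. Full version: arXiv:1703.01610.

[4] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, and W. Chen, "Contextual combinatorial bandits with probabilistically triggered arms," in *Proc. ICML*, 2023.

[5] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, vol. 8, pp. 73–87, 1978.

[6] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *J. Mach. Learn. Res.*, vol. 11, pp. 1563–1600, 2010.

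[7] J. Zimmert and Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," *J. Mach. Learn. Res.*, vol. 22, 2021.

[8] J. Zimmert, H. Luo, and C.-Y. Wei, "Beating stochastic and adversarial semi-bandits optimally and simultaneously," in *Proc. ICML*, 2019.

[9] S. Nakamura, Y. Kuroki, and W. Chen, "Multi-play combinatorial semi-bandit problem," arXiv:2509.09933, 2025.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
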